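# Active Smoothing in Partially Observed Markov Decision Processes: Minimal Information States and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite, finite-horizon partially observed Markov decision processes (POMDPs) that are controlled to minimize the total error of a fixed-interval smoother. A continuous information state that is valid for all models and has bounded dimension exists if and only if the Bayes risk of the estimation loss is a polynomial, and we find the least such dimension. For every fixed finite loss table under which no single estimate is always optimal, approximating the optimal cost to inverse-polynomial accuracy is PSPACE-complete when kernels and costs may vary with time. This includes Hamming loss with only two hidden states. For a fixed number of states, any fixed accuracy per time step is nevertheless attainable in polynomial time, without filter stability. Finally, minimizing the probability of misidentifying the whole trajectory is exactly a standard POMDP with twice as many states and an enlarged control set.

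## I. Introduction

Active state estimation is the problem of controlling a partially observed system so that its states can be estimated accurately. When each state is estimated as it occurs, the expected error is a function of the Bayesian filter, and dynamic programming over beliefs applies [4]–[6]. In mapping, surveillance and data logging, however, the states are estimated afterwards from the whole record. A control applied now then changes the error at every earlier time.

Molloy and Nair addressed this *active smoothing* problem through entropy. They showed that the smoother entropy, the conditional entropy of the state trajectory given the record, is an additive function of the beliefs [2], [3]. They then showed that adding the entropy of the record, with equal weight, yields a standard POMDP with linear costs [1]. These entropies are surrogates, tied to estimation error by inequalities [7]. For a single past state, Molloy obtained an exact reformulation by augmenting the belief [8]. Doing so for every past state gives a statistic that grows with the horizon.

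To our knowledge, it has remained unknown whether the errors of a smoother can themselves be optimized with a statistic of bounded size, or at a computational cost comparable to that of a standard POMDP. We answer both questions. Let $N$ be the number of states and $\psi$ the Bayes risk of estimating one state.

1. **Minimal information states (Theorem 3.1).** Consider continuous statistics that determine the optimal control for all models. If $\psi$ is a polynomial of degree $m$, their least dimension is eventually $\binom{N+m-1}{m}-1$. Mean-squared error has $m=2$. For every other continuous $\psi$, the least dimension grows linearly with time.
2. **Approximation (Theorem 4.1).** For fixed $N$, polynomial risks admit a fully polynomial-time approximation scheme. Finite loss tables admit a polynomial-time scheme for each fixed accuracy per step.
3. **Hardness (Theorem 4.2).** For every fixed finite loss table with non-affine risk, inverse-polynomial accuracy is PSPACE-complete for time-varying models. For Hamming loss, two hidden states suffice, one of them absorbing.
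4. **Whole-trajectory criteria (Theorems 5.1 and 5.2).** Among continuous symmetric measures of trajectory uncertainty, the belief suffices only for affine functions of the smoother entropy. The trajectory error probability is an exactly linear cost in a POMDP with $2N$ states.

Section II formulates the problem, Section III treats information states, and Section IV treats computation. Section V covers whole-trajectory criteria, Section VI relates the results to earlier work, and Section VII concludes.

*Notation:* Capital letters are random variables, and $X^T=(X_0,\dots,X_T)$. Probability mass functions (pmfs) are column vectors, and stochastic matrices have unit column sums. The point mass at $x$ is $\mathbf e_x$, and $1\{\cdot\}$ is an indicator.

## II. Problem Formulation

Let $X_k$ take values in $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. Let $\Delta$ be the simplex of pmfs on $\mathcal X$, and let $X_0\sim\pi_0$. The controls $U_k$ and observations $Y_{k+1}$ take finitely many values, and for $0\le k<T$,

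$$A_k^{x,\bar x}(u)=P(X_{k+1}=x\mid X_k=\bar x,U_k=u),\qquad B_k^{x,y}(u)=P(Y_{k+1}=y\mid X_{k+1}=x,U_k=u).$$

A policy $\mu$ selects $U_k$ from the record $I_k=(U_0,Y_1,\dots,U_{k-1},Y_k)$. Let $\pi_{k|t}$ be the conditional pmf of $X_k$ given $I_t$, and let $\pi_k=\pi_{k|k}$ be the belief. Define

$$J_\mu=E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big].$$

For a continuous *risk* $\psi:\Delta\to\mathbb R$, the active smoothing problem is

$$V^*=\min_\mu\Big\{J_\mu+E_\mu\sum_{k=0}^T\psi(\pi_{k|T})\Big\}.\tag{1}$$

Posteriors given a record do not depend on the policy, and a randomized policy is a mixture of deterministic ones. We therefore consider only deterministic policies.

Two kinds of risk are of most interest. A *loss table* is a rational-valued function $d:\mathcal X\times\mathcal A\to[0,1]$, where $\mathcal A$ is a finite set of estimates. Its risk is

$$\psi(\nu)=\min_{a\in\mathcal A}\sum_x\nu(x)d(x,a).\tag{2}$$

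This is affine exactly when one estimate is optimal for all $\nu$. Hamming loss gives $\psi(\nu)=1-\max_x\nu(x)$. The minimum mean-squared error of a vector $f(X_k)$ gives instead

$$\psi(\nu)=\sum_x\nu(x)\|f(x)\|^2-\nu^\top Q\nu,\qquad Q^{x,\bar x}=f(x)^\top f(\bar x).\tag{3}$$

In a standard POMDP, the belief determines the optimal control whatever the future kernels and costs may be. We ask the same of an information state for (1).

A *past* of length $t$ consists of $\pi_0$, the $t$ transition matrices that were applied, and the $t$ likelihood vectors of the observations received, which must have positive probability. A past is *positive* if all these entries are positive. A *continuation* consists of a horizon $T>t$, finite control and observation sets, and kernels and costs from time $t$ onwards.

An *information state of dimension $K$ at time $t$* is a map $S$ from pasts of length $t$ to $\mathbb R^K$ with two properties:

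- $S$ is continuous on positive pasts.
- Pasts with the same value of $S$ have the same optimal controls at time $t$ in every continuation.

We write $K_t(\psi)$ for the least such $K$.

In computational statements, $N$ and $\psi$ are fixed. An instance lists rational kernels and costs for every time, with $|c_k|\le1$, and has bit length $L\ge T$.

## III. Risk-Function Form and Minimal Information States

We first express (1) through a forward recursion. We then determine how much of that recursion a controller must retain.

### A. Belief State and Risk Function

Write the Bayesian filter as $\pi_{k+1}=\Pi_k(\pi_k,u_k,y_{k+1})$. The backward kernel $R_k=R_k(\pi_k,u_k)$ is the stochastic matrix

$$R_k^{\bar x,x}=\frac{A_k^{x,\bar x}(u_k)\pi_k(\bar x)}{\sum_{x'}A_k^{x,x'}(u_k)\pi_k(x')},$$

with column $x$ set to $\mathbf e_x$ when the denominator vanishes. Define the *risk function* $\Phi_t:\Delta\to\mathbb R$ by

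$$\Phi_0=\psi,\qquad \Phi_{t+1}=\psi+\Phi_t\circ R_t.\tag{4}$$

**Lemma 3.1.** *For every record of positive probability and every $t\le T$,*

$$\sum_{k=0}^t\psi(\pi_{k|T})=\Phi_t(\pi_{t|T}).$$

*Proof:* In the joint pmf of the states and the record, the factors after time $k+1$ do not involve $x^k$, and neither do the policy factors. Hence $p(x_k\mid x_{k+1},i_T)=R_k^{x_k,x_{k+1}}$. This gives the usual backward recursion $\pi_{k|T}=R_k\pi_{k+1|T}$ [9], and the claim follows from (4) by induction. ∎

Problem (1) is thus a fully observed Markov decision process (MDP) with state $(\pi_k,\Phi_k)$. Its terminal value is $V_T(\pi,\Phi)=\pi^\top c_T+\Phi(\pi)$, and

$$V_k(\pi,\Phi)=\min_u\Big\{\pi^\top c_k(\cdot,u)+\sum_yp(y|\pi,u)\,V_{k+1}\big(\Pi_k(\pi,u,y),\ \psi+\Phi\circ R_k(\pi,u)\big)\Big\}.\tag{5}$$

Only the affine part of $\Phi$ can be discarded.

**Lemma 3.2.** *Two pasts of length $t$ have the same optimal controls in every continuation if $\pi_t=\pi_t'$ and $\Phi_t-\Phi_t'$ is affine. For positive pasts, these conditions are also necessary.*

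*Proof:* Under a given continuation policy, the joint law of the future variables and of $\pi_{k|T}$ for $k\ge t$ depends on the past only through $\pi_t$. Moreover, $E[\pi_{t|T}\mid I_t]=\pi_t$. Adding an affine function to $\Phi_t$ therefore shifts the cost of every continuation policy by the same amount. This proves sufficiency.

For necessity, take $T=t+1$, $c_T=0$, and two controls that leave the state unchanged. The smoothing cost is then $\Phi_t(\pi_T)+\psi(\pi_T)$.

First let both controls be uninformative, with costs $1\{x=x_0\}-\theta$ and $0$. Varying $x_0$ and $\theta$ shows that $\pi_t=\pi_t'=:\pi$.

Next take any finite convex decomposition $\pi=\sum_yq_y\nu_y$ in $\Delta$. Let the first control have cost $\theta$ and observation kernel $q_y\nu_y(x)/\pi(x)$, so that the posterior is $\nu_y$ with probability $q_y$. Let the second control be free and uninformative. The value of $\theta$ at which the controls tie must be the same for both pasts. Thus $F=\Phi_t-\Phi_t'$ satisfies

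$$\sum_yq_yF(\nu_y)=F(\pi).\tag{6}$$

Let $\nu=a\nu_1+(1-a)\nu_2$ with $a\in[0,1]$. Since $\pi$ is interior, $\pi=q\nu+(1-q)\nu_0$ for some $q\in(0,1)$ and $\nu_0\in\Delta$. Apply (6) to this decomposition, and again with $\nu$ split into $\nu_1$ and $\nu_2$. Subtracting gives $F(\nu)=aF(\nu_1)+(1-a)F(\nu_2)$. ∎

### B. Minimal Dimension

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $\Delta$. It has dimension $\binom{N+m-1}{m}$. We count every affine function as having degree one.

**Theorem 3.1.** *Let $\psi$ be continuous. Put $D=\binom{N+m-1}{m}-N$ if $\psi$ is a polynomial of degree $m$, and $D=\infty$ otherwise. Then, for every $t\ge1$,*

$$N-1+\min\{t,D\}\ \le\ K_t(\psi)\ \le\ N-1+\min\{N(N-1)t,\,D\}.$$

*In particular, $K_t(\psi)=\binom{N+m-1}{m}-1$ for all $t\ge D$ in the polynomial case, and $K_t(\psi)=\Theta(t)$ otherwise.*

*Proof:* By Lemma 3.2, $(\pi_t,R_0,\dots,R_{t-1})$ is an information state. If $\psi\in\mathcal P_m$, then (4) keeps $\Phi_t$ in $\mathcal P_m$, and $(\pi_t,\Phi_t\bmod\mathcal P_1)$ is an information state too. This proves the upper bound. The lower bound takes three steps.

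*Step 1: Perturbing the backward kernels.* Let $\Omega$ be the relative interior of $\Delta$, with affine coordinates $z\in\mathbb R^{N-1}$. Invertible matrices with unit column sums are exactly the invertible affine maps of $z$.

Let $R=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top/N$ with $0<\delta<1$. The sets $R^t\Omega$ increase to $\Omega$ as $\delta\downarrow0$. If $\psi$ is not a polynomial, we can therefore choose $\delta$ so that it is not a polynomial on $R^t\Omega$.

For $0\le k<t$, choose an open neighborhood $O_k$ of $R^{t-k}$ among the invertible affine maps, and put $C_t=I$. Take the neighborhoods so small that $C_k$ and $C_kC_{k+1}^{-1}$ have positive entries for all choices of $C_k\in O_k$.

For an affine vector field $\xi$, write $\partial_\xi=\xi\cdot\nabla$. If $C\in O_k$, then $C\circ(\mathrm{id}+s\xi)\in O_k$ for small $s$. A change of variables shows that $s\mapsto\psi\circ C\circ(\mathrm{id}+s\xi)$ is a smooth curve of distributions on $\Omega$, with derivative $\partial_\xi(\psi\circ C)$ at zero. Define the space of distributions

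$$W_k=\operatorname{span}\{\partial_\xi(\psi\circ C):\ C\in O_k,\ \xi\text{ affine}\}.$$

*Step 2: Modulo $\mathcal P_1$, each $W_k$ has dimension at least $D$.* We may assume that $D>0$ and that $W_k$ is finite-dimensional, and hence closed. Differentiating

$$\partial_{\xi'}\big(\psi\circ C\circ(\mathrm{id}+s\xi)\big)\in W_k$$

at $s=0$ shows that $W_k$ is invariant under every $\partial_{\xi'}$. In particular, it is invariant under each coordinate derivative $\partial_l$ and under $\mathsf E=\sum_lz_l\partial_l$.

The identity $\partial_l^j\mathsf E-\mathsf E\partial_l^j=j\partial_l^j$ shows that $\partial_l^j$ has trace zero on $W_k$ for all $j\ge1$. So each $\partial_l$ is nilpotent on $W_k$, and $W_k$ consists of polynomials. It contains the partial derivatives of $\psi\circ R^{t-k}$, so $\psi$ is a polynomial on $R^{t-k}\Omega\supseteq R^t\Omega$. By the choice of $\delta$, $\psi$ is a polynomial on $\Delta$, say of degree $m$.

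Now $\mathsf E(\psi\circ C)\in W_k$ has degree exactly $m$. The degree-$m$ parts of elements of $W_k$ therefore form a nonzero space invariant under all $z_i\partial_l$. These operators act irreducibly on homogeneous polynomials of degree $m$. Hence every such polynomial is the leading part of an element of $W_k$. By differentiation, the same holds in every lower degree. Thus $W_k=\mathcal P_m$, as required.

*Step 3: A family of distinguishable pasts.* Let $n=\min\{t,D\}$. By Step 2, we can successively choose $g_k=\partial_{\xi_k}(\psi\circ C_k)$ with $C_k\in O_k$, for $0\le k<n$, linearly independent modulo $\mathcal P_1$. Choose test functions $\varphi_i\in C_c^\infty(\Omega)$ that annihilate $\mathcal P_1$ and satisfy $\langle g_k,\varphi_i\rangle=1\{i=k\}$.

For small $s\in\mathbb R^n$, let $C_k(s)=C_k\circ(\mathrm{id}+s_k\xi_k)$ if $k<n$, and $C_k(s)=R^{t-k}$ if $n\le k\le t$. Given $\pi\in\Omega$, define

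$$\pi_k=C_k(s)\pi,\qquad R_k=C_k(s)C_{k+1}(s)^{-1},\qquad A_k^{x,\bar x}=\frac{R_k^{\bar x,x}\pi_{k+1}(x)}{\pi_k(\bar x)}.$$

Each $A_k$ is positive and stochastic, maps $\pi_k$ to $\pi_{k+1}$, and has backward kernel $R_k$. With uninformative observations, these data form a positive past $h(\pi,s)$ that depends continuously on $(\pi,s)$. Its belief is $\pi$ and its risk function is

$$\Phi^s=\sum_{k=0}^t\psi\circ C_k(s).$$

The smooth map $s\mapsto(\langle\Phi^s,\varphi_i\rangle)_i$ has identity Jacobian at zero, so it is injective near zero. Distinct small $s$ thus give risk functions whose difference is not affine.

By Lemma 3.2, any information state $S$ makes $(\pi,s)\mapsto S(h(\pi,s))$ a continuous injection of an open subset of $\mathbb R^{N-1+n}$ into $\mathbb R^K$. Invariance of domain gives $K\ge N-1+n$. ∎

For mean-squared error (3), recursion (4) becomes

$$Q_0=Q,\qquad Q_{k+1}=Q+R_k^\top Q_kR_k,$$

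and the total smoothing error is $E\big[\sum_k\|f(X_k)\|^2-\pi_T^\top Q_T\pi_T\big]$. The belief and one symmetric matrix thus give an exact dynamic program at every horizon. Theorem 3.1 rules out any bounded continuous information state for Hamming loss, and for the sum of the entropies of the smoothed marginals.

## IV. Bounded-Error Solutions and Their Limits

A growing information state does not by itself exclude an efficient algorithm. We now determine what can be computed when the number of states is fixed.

### A. Approximation Schemes

Polynomials of bounded degree are preserved exactly by (4). We can therefore approximate $\psi$ once, and the error per step does not grow with the horizon.

**Theorem 4.1.** *Fix $N$ and let $0<\epsilon<1$.*

*(a) If $\psi$ is a fixed polynomial with rational coefficients, then $V^*$ and an optimal policy can be computed to within $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

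*(b) If $\psi$ is the risk of a fixed loss table, they can be computed to within $\epsilon(T+1)$ in time $(L/\epsilon)^{O(K)}$, where $K=\binom{N+m-1}{m}$ and $m=\lceil N/\epsilon^2\rceil$.*

*Proof:* A polynomial of degree at most $m$ on $\Delta$ can be written as

$$\sum_{x_1,\dots,x_m}\phi(x_1,\dots,x_m)\prod_i\nu(x_i),$$

where the symmetric array $\phi$ has $K=\binom{N+m-1}{m}$ free entries. Let $\bar\phi=\max\{1,\|\phi\|_\infty\}$. For such a risk, (4) reads $\phi_0=\phi$ and

$$\phi_{k+1}(x_1,\dots,x_m)=\phi(x_1,\dots,x_m)+\sum_{\bar x_1,\dots,\bar x_m}\phi_k(\bar x_1,\dots,\bar x_m)\prod_iR_k^{\bar x_i,x_i}.\tag{7}$$

The sum is an average, so it does not enlarge errors in the supremum norm.

Run the filter, at each time rounding every nonzero entry down to a power of $1+\eta$ and renormalizing. The result $\hat\pi_k$ has the same support as $\pi_k$. On that support, consider

$$\max_{x,\bar x}\ln\frac{\hat\pi_k(x)\pi_k(\bar x)}{\pi_k(x)\hat\pi_k(\bar x)}.$$

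Nonnegative matrices and normalization do not increase this quantity, and rounding adds at most $\eta$. It is therefore at most $\delta=(T+1)\eta$. The belief, the predicted observation pmf, and the columns of $R_k$ computed from $\hat\pi_k$ are then entrywise within a factor $e^{\pm\delta}$ of the true ones. In particular, they are within $\delta$ in total variation.

Run (7) with these approximate kernels, rounding entries to multiples of $\eta$, and call the result $\hat\phi_k$. Each step adds $O(m\bar\phi T\delta)$ to the error. Hence $(\hat\pi_T,\hat\phi_T)$ gives the smoothing cost of every record to within $O(m\bar\phi T^2\delta)$.

Now form the finite MDP with state $(\hat\pi_k,\hat\phi_k)$, observations drawn from $p(y|\hat\pi_k,u)$, and costs evaluated at this state. Under any policy, the law of its record is within $T\delta$ of the true law in total variation. Total costs are $O(\bar\phi T)$, so the two values of every policy differ by $O(m\bar\phi T^3\eta)$. Choose $\eta$ to make this at most $\epsilon/4$. Backward induction in the finite MDP then gives a value and a policy that are accurate to $\epsilon/2$ for the polynomial risk.

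Nonzero entries of $\pi_k$ are at least $2^{-L(2T+1)}$. So $\hat\pi_k$ takes $O(L^2/\eta)^N$ values, while $\hat\phi_k$ takes $O(\bar\phi T/\eta)^K$ values. An update of (7) is a linear substitution into a polynomial, which takes a number of operations polynomial in $K$. The running time is $(m\bar\phi L/\epsilon)^{O(K)}$, proving (a).

For (b), let $\phi(x_1,\dots,x_m)$ be the value of $\psi$ at the empirical pmf of $x_1,\dots,x_m$, so that $\bar\phi=1$. This gives the Bernstein polynomial $\psi_m(\nu)=E\,\psi(\hat\nu)$, where $\hat\nu$ is the empirical pmf of $m$ samples from $\nu$. The risk (2) is concave and $\frac12$-Lipschitz in the $\ell^1$ norm. Therefore

$$0\le\psi(\nu)-\psi_m(\nu)\le\tfrac12E\|\hat\nu-\nu\|_1\le\tfrac12\sqrt{N/m}\le\epsilon/2.$$

Replacing $\psi$ by $\psi_m$ lowers the cost of every policy by between $0$ and $\epsilon(T+1)/2$. Applying the algorithm above to $\psi_m$ proves (b). ∎

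### B. Hardness with a Fixed Number of States

Unless P = PSPACE, the running time in part (b) cannot be made polynomial in $1/\epsilon$ for any nontrivial loss table.

**Theorem 4.2.** *Fix $N\ge2$ and a loss table whose risk is not affine. Given an instance and an integer $1/\epsilon$ in unary, approximating $V^*$ to within $\epsilon$ is PSPACE-hard, even with three controls. The value $V^*$ is computable in polynomial space. In particular, both statements hold for Hamming loss with $N=2$.*

The instances below have time-varying kernels and costs, and an observation alphabet that grows with the instance. The idea is to write a truth assignment into the posterior of a change time. Later measurements then read any chosen variable through their effect on the smoothing error.

*Proof:* Depth-first recursion over records, using unnormalized probabilities, computes $V^*$ with rational numbers of polynomial length. This takes polynomial space.

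For hardness, consider a 3-CNF formula with $q$ clauses and variables $\sigma_1,\dots,\sigma_n\in\{\pm1\}$. The variables are set in order, each either by a fair coin or by a player who sees the earlier values. It is PSPACE-hard to distinguish the following cases:

- **Yes:** the player can satisfy the formula with probability one.
- **No:** every strategy satisfies it with probability at most $1/2$.

Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness [11], [12]. The player supplies the prover's messages and, at the end, the gate values of the verifier's final computation (see also [13]).

*Step 1: Restriction to two states.* Take a minimal face of $\Delta$ on which $\psi$ is not affine, and a vertex $x^\circ$ of it. On the opposite facet, $\psi$ equals the affine interpolant of its vertex values. At some rational point of the face it does not. Hence $\psi$ is not affine on the segment from $\mathbf e_{x^\circ}$ to some rational $\nu^\circ$ with $\nu^\circ(x^\circ)=0$.

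We construct a controlled chain $Z_k\in\{0,1\}$. We set $X_k=x^\circ$ when $Z_k=0$, and draw $X_k$ afresh from $\nu^\circ$ when $Z_k=1$. Observations and costs will depend on $X_k$ only through $Z_k$. All smoothed marginals then lie on this segment, and the loss table becomes

$$\bar d(0,a)=d(x^\circ,a),\qquad \bar d(1,a)=\sum_x\nu^\circ(x)d(x,a).$$

View its risk as a function of the probability of state 1, and let $\nu^*\in(0,1)$ be the first kink. Let $a_0$ be optimal on $[0,\nu^*]$ and $a_1$ on $[\nu^*,\nu^{**}]$, where $\nu^{**}>\nu^*$. For some $\kappa>0$,

$$\bar d(z,a_1)-\bar d(z,a_0)=\kappa(\nu^*-z).\tag{8}$$

Write $\omega=\nu^*/(1-\nu^*)$.

*Step 2: Writing the assignment.* Put

$$M=2n+1,\qquad T=M+q,\qquad \alpha=\alpha_0/M,\qquad \zeta=\alpha/(4n).$$

Here $\alpha_0\in(0,1/10]$ is a small rational constant, chosen below, that depends only on the table.

State 1 is absorbing, and the event $Z_0=1$ has odds $o_0=\omega/2$. At time $k\in\{1,\dots,M\}$, the chain jumps from 0 to 1 with odds $o_k$. After time $M$ it is frozen. By default, $o_k=\alpha$ and $Y_k$ is constant. The exceptions are the times $k=2i-1$, $1\le i\le n$:

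- If $\sigma_i$ belongs to the player, the control $U_{k-1}$ selects it, and $o_k=\alpha(1+\zeta\sigma_i)$.
- If $\sigma_i$ is a coin, it is the observation $Y_k$. It has pmf $1/2$ in state 0 and $(1+\zeta\sigma_i)/2$ in state 1.

Let $l_k$ be the likelihood ratio of $Y_k$ for state 1 against state 0, with $l_0=1$. Let $\tau\in\{0,\dots,M,\infty\}$ be the first time in state 1. For $0\le s\le M$,

$$w_s:=\frac{P(\tau=s,\,i_M)}{P(\tau=\infty,\,i_M)}=o_sl_s\prod_{k=s+1}^Ml_k(1+o_k).$$

For both kinds of variable, it follows that

$$w_{2i-1}=(1+\alpha)(1+\zeta\sigma_i)\,w_{2i}.\tag{9}$$

*Step 3: The smoother's response to later evidence.* Suppose the observations after time $M$ have likelihood ratio $\varrho$ for $Z_M=0$ against $Z_M=1$. For $s\le M$, the smoothed odds of $Z_s=1$ are

$$\frac{\sum_{j\le s}w_j}{\varrho+\sum_{j>s}w_j}.$$

They exceed $\omega$ exactly when

$$\varrho<r_s:=\omega^{-1}\sum_{j\le s}w_j-\sum_{j>s}w_j.$$

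Let $\bar w_s$ and $\bar r_s$ be the values at $\zeta=0$, and define $\varrho_j=\bar r_j-\alpha/2$ for $0\le j\le M$. For $s\ge1$ we have $\bar w_s\ge\alpha$, and hence $\bar r_s-\bar r_{s-1}\ge\alpha$. Also,

$$\frac\omega2\le\bar w_0\le e^{\alpha_0}\frac\omega2,\qquad \sum_{s\ge1}\bar w_s\le e^{\alpha_0}-1,\qquad \Big|\frac{w_s}{\bar w_s}-1\Big|\le2n\zeta=\frac\alpha2.$$

As $\alpha_0\to0$, the numbers $r_s$, $\varrho_j$ and $\omega^{-1}\sum_{j\le s}\bar w_j+\sum_{j>s}\bar w_j$ all tend to $1/2$, and the smoothed odds at $\varrho=\varrho_j$ tend to $\omega$. The convergence is uniform in $n$, $s$, $j$ and the assignment. We can thus fix $\alpha_0$ so that

$$0<\varrho_j<1,\qquad r_s<1,\qquad |r_s-\bar r_s|<\alpha/2,$$

and so that all smoothed probabilities at $\varrho=\varrho_j$ are below $\nu^{**}$.

It follows that $\varrho_j<r_s$ if and only if $s\ge j$. Hence, for every assignment:

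- If $\varrho\in[1,\infty]$, the estimate $a_0$ is optimal at all times.
- If $\varrho=\varrho_j$, then $a_0$ is optimal before time $j$ and $a_1$ is optimal from time $j$ to $T$.

By (8), the loss in the second case exceeds $\sum_s\bar d(Z_s,a_0)$ by

$$\Lambda_j=\kappa\sum_{s=j}^T(\nu^*-Z_s).$$

We have $|\Lambda_j|\le T+1$, and for $1\le s<M$,

$$\Lambda_{s-1}-2\Lambda_s+\Lambda_{s+1}=\kappa\,1\{\tau=s\}.\tag{10}$$

*Step 4: Reading the assignment.* For $t=1,\dots,q$, the control at time $M+t-1$ selects one of the three literals of clause $t$. Identify the control $u$ with its literal "$\sigma_i=\varsigma$". Define vectors indexed by $\{0,\dots,M\}$:

$$G_s=\mathbf e_{s-1}-2\mathbf e_s+\mathbf e_{s+1},\qquad \ell_u=\varsigma\big[(1+\alpha)(1+\zeta\varsigma)G_{2i}-G_{2i-1}\big].$$

The entries of $\ell_u$ sum to zero and have modulus less than 4.

Let $\eta>0$ be small and $\theta=4\eta(M+1)$. In both states, the next observation is blank with probability $1-\theta$. It equals $j\in\{0,\dots,M\}$ with probabilities

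$$B^{1,j}(u)=\eta\,(4+\ell_u(j)),\qquad B^{0,j}(u)=\varrho_jB^{1,j}(u).$$

The remaining mass in state 0 goes to one further symbol, which is impossible in state 1.

Fix a policy, and let $u_t$ be its choice for clause $t$ when all earlier readings are blank. This is a function of $I_M$. The indicators of non-blank readings are i.i.d. and independent of $(Z^T,I_M)$. Two or more non-blank readings occur with probability at most $(q\theta)^2/2$.

By Step 3, the expected smoothing loss is therefore within $(T+1)(q\theta)^2/2$ of

$$E\sum_s\bar d(Z_s,a_0)+(1-\theta)^{q-1}\sum_tE\sum_jB^{Z_M,j}(u_t)\Lambda_j.$$

Put $\eta'=(1-\theta)^{q-1}\eta$. Separating the cases $Z_M=0$ and $Z_M=1$ turns this expression into

$$E\Big[\sum_s\bar d(Z_s,a_0)+F(\tau)+(1-Z_M)\sum_t\chi(u_t)\Big]+\eta'\sum_tE\Big[Z_M\sum_j\ell_{u_t}(j)\Lambda_j\Big],\tag{11}$$

where

$$F(\tau)=4q\eta'Z_M\sum_j\Lambda_j,\qquad \chi(u)=(1-\theta)^{q-1}\kappa\nu^*\sum_jB^{0,j}(u)(T+1-j).$$

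Here $F$ is a function of $\tau$ alone, with $F(\infty)=0$ and $|F|\le q\theta(T+1)$. Also $0\le\chi\le\theta(T+1)$.

*Step 5: Cancelling the first term of (11).* The chain is monotone. With $F(M+1):=0$, we therefore have

$$F(\tau)=\sum_{k=0}^M\big(F(k)-F(k+1)\big)Z_k.$$

Let the cost at time $k\le T$ be

$$\tfrac12-\bar d(Z_k,a_0)+1\{k\le M\}\big(F(k+1)-F(k)\big)Z_k-1\{M\le k<T\}(1-Z_k)\chi(U_k).$$

Its modulus is at most $\frac12+3q\theta(T+1)$. These costs cancel the first term of (11) and leave the constant $(T+1)/2$, except that $U_{M+t-1}$ may differ from $u_t$. That requires an earlier non-blank reading, so its total effect is at most $(T+1)(q\theta)^2$.

For the last term of (11), fix $i_M$ and let $u_t$ be the literal "$\sigma_i=\varsigma$". By (10) and then (9), this record and clause contribute

$$\eta'\kappa\varsigma\big[(1+\alpha)(1+\zeta\varsigma)P(\tau=2i,i_M)-P(\tau=2i-1,i_M)\big]=2\eta'\kappa\zeta(1+\alpha)P(\tau=2i,i_M)\,1\{\sigma_i\ne\varsigma\}.\tag{12}$$

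Thus the total cost of any policy is within $2(T+1)(q\theta)^2$ of $(T+1)/2$ plus the sum of (12) over records and clauses.

*Step 6: The gap.* Let $n_c$ be the number of coins. Since $\prod_{k\ge1}(1+o_k)\le2$ and $w_{2i}\ge\alpha/2$, every coin sequence satisfies

$$P(\tau=\infty,i_M)\ge\frac{2^{-n_c}}{2+\omega},\qquad P(\tau=2i,i_M)\ge\frac{2^{-n_c}\alpha}{4+2\omega}.$$

In the Yes case, some policy always selects true literals, so every term (12) vanishes. In the No case, every policy selects a false literal on at least half of the coin sequences. Provided that $\eta'\ge\eta/2$, the sum of (12) is then at least

$$\Gamma=\frac{\eta\kappa\zeta\alpha}{8+4\omega}.$$

Up to constants that depend only on the table, $\Gamma$ is at least $\eta T^{-3}$, while $2(T+1)(q\theta)^2$ is at most $\eta^2T^5$. Take $\eta=\eta_0T^{-8}$ for a sufficiently small rational constant $\eta_0$. Then $\eta'\ge\eta/2$, all costs have modulus at most one, and $2(T+1)(q\theta)^2\le\Gamma/4$.

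Consequently, $V^*-(T+1)/2$ is at most $\Gamma/4$ in the Yes case and at least $3\Gamma/4$ in the No case. The instance is rational and computable in polynomial time, and $1/\Gamma=O(T^{11})$. Any accuracy below $\Gamma/4$ separates the two cases. ∎

## V. Special Case of Whole-Trajectory Criteria

The criteria in [1]–[3] assess the joint posterior of the trajectory rather than its marginals. In this section, the smoothing term of (1) is replaced by $E_\mu\Psi(p(\cdot\mid I_T))$, where $p(\cdot\mid I_T)$ is the posterior of $X^T$.

We call $\Psi$ a *symmetric criterion* if it is defined on all finite pmfs, is continuous on each simplex, and is unchanged by relabeling outcomes or adding outcomes of probability zero. Examples are the Shannon entropy $H$ and the minimum error probability $1-\max_ip_i$. The belief-state reformulation of [2] turns out to characterize the former.

**Theorem 5.1.** *For a symmetric criterion $\Psi$, the belief is an information state for all $N$ and $t$ if and only if $\Psi=a+\beta H$ for real constants $a$ and $\beta$.*

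*Proof:* By the chain rule, the entropy of $X^T$ given $i_T$ is that of $(X_t,\dots,X_T)$ plus

$$\sum_x\pi_{t|T}(x)H(X^{t-1}\mid X_t=x,i_t).$$

This term is affine in $\pi_{t|T}$, so sufficiency follows as in Lemma 3.2.

Conversely, take $t=1$. Every positive belief and positive backward kernel $R$ arise together from some past. Write $\nu\ltimes R$ for the joint pmf $R^{\bar x,x}\nu(x)$. In the continuations used in Lemma 3.2, the criterion is $\Psi(\pi_T\ltimes R)$. The argument from (6) then shows that

$$\Psi(\nu\ltimes R)-\Psi(\nu\ltimes R')$$

is affine in $\nu$ for all positive stochastic $R$ and $R'$. By continuity, it is affine for all stochastic $R$ and $R'$.

Subtract a constant so that $\Psi$ vanishes at point masses. Taking $R'=I$ and evaluating at the vertices gives

$$\Psi(\nu\ltimes R)=\Psi(\nu)+\sum_x\nu(x)\Psi(R\mathbf e_x).$$

Padding with zeros extends this chain rule to pmfs of all sizes. Faddeev's theorem [14, Theorem 2.5.1] states that a continuous function on finite pmfs obeying this rule is a real multiple of $H$. ∎

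The trajectory error probability therefore needs more than the belief. One additional hidden bit is enough.

**Theorem 5.2.** *The minimum of $J_\mu+P(\hat X^T\ne X^T)$ over policies and estimators $\hat X^T(I_T)$ equals the optimal cost of a standard POMDP with $2N$ states and an enlarged control set. For fixed $N$, it can be approximated to within $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

*Proof:* Append to each control a map $g_k:\mathcal X\to\mathcal X$. Append to the state a hidden flag with

$$F_0=1,\qquad F_{k+1}=F_k\,1\{g_k(X_{k+1})=X_k\}.$$

Keep the observations and costs unchanged, and add a final decision $a\in\mathcal X$ with cost $1-F_T1\{X_T=a\}$. This is a standard POMDP.

Any of its policies defines the estimator $\hat X_T=a$, $\hat X_k=g_k(\hat X_{k+1})$. The final cost is exactly $1\{\hat X^T\ne X^T\}$. Hence its optimal cost is at least the stated minimum.

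For the reverse inequality, take any policy $\mu$ and let $v_k(x)=\max_{x^{k-1}}p(x^{k-1},X_k=x\mid i_k)$. The Viterbi recursion [15] is $v_0=\pi_0$ and

$$v_{k+1}(x)=\frac{B_k^{x,y_{k+1}}(u_k)}{p(y_{k+1}|\pi_k,u_k)}\max_{\bar x}A_k^{x,\bar x}(u_k)v_k(\bar x).\tag{13}$$

A maximizer $g_k(x)$ depends only on $(i_k,u_k)$, so it is an admissible part of the control at time $k$. With $a\in\arg\max_xv_T(x)$, the resulting estimator is the maximum a posteriori trajectory. The two optimal costs are therefore equal.

The problem is thus an MDP with state $(\pi_k,v_k)$ and additional terminal cost $1-\max_xv_T(x)$, so no search over the maps $g_k$ is needed. Round $\pi_k$ as in Theorem 4.1, and round the nonzero entries of $v_k$ to powers of $1+\eta$ without renormalizing. Each use of (13) changes the ratio of approximate to true entries by a factor of at most $e^{\pm(T+2)\eta}$. Nonzero entries of $v_k$ obey the same lower bound as those of $\pi_k$. The finite-MDP argument of Theorem 4.1 now applies. ∎

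## VI. Operational Interpretations and Relationships

### A. Entropy Surrogates and Estimation Error

Optimizing an entropy in place of the error can be almost as costly as possible. Take zero running costs, an integer $n\ge2$, and a known initial state with two controls:

- The first control leads to one of $n$ absorbing states, chosen uniformly.
- The second leads with probability $1-1/n$ to a single absorbing state. Otherwise it leads to a closed pair of states, between which the chain is drawn uniformly at every step.

The observation reveals only which of these three groups contains the state.

The first control gives smoother entropy $\log_2n$ and a deterministic record. The second gives smoother entropy $T/n$ and a random record. If $T>n\log_2n$, every nonzero nonnegative weighting of the two entropies in [1] selects the first control. Its error probability is $1-1/n$, both for the trajectory and at each time $k\ge1$. Under the second control, all these error probabilities are at most $1/n$. Theorems 4.1 and 5.2 optimize the errors themselves.

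### B. Relationship to Other Results

For affine $\psi$, recursion (4) is the forward-only smoothing recursion for additive functionals; see [10] and the earlier work cited there. In that case the past does not affect the controls beyond the belief, by Lemma 3.2.

Theorem 3.1 is analogous to the Darmois–Koopman–Pitman theorem on sufficient statistics of bounded dimension [17]. Invariance under differential operators is also a classical test for finite-dimensional filters [18]. The device of treating estimates as controls, used in Theorem 5.2, is known for estimates of the current state [16].

Standard finite-horizon POMDPs are PSPACE-complete [19], but the number of states in that reduction grows with the instance. With a fixed number of states, they fall under Theorem 4.1(a) with $\psi=0$. In Theorem 4.2 with Hamming loss, the belief is a single number, so the hardness comes from estimating the past. The same two-state models have a fully polynomial scheme under mean-squared error with real-valued estimates.

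## VII. Conclusion

Active smoothing has a continuous information state of bounded dimension, valid for all models, exactly when the Bayes risk is a polynomial. For a fixed nontrivial loss table, any fixed accuracy per step is attainable in polynomial time, while inverse-polynomial accuracy is PSPACE-complete for time-varying models. The trajectory error probability can be optimized exactly as a standard POMDP.

We have not determined whether the hardness persists for time-invariant models with fixed alphabets, or whether the large exponent in Theorem 4.1(b) can be reduced.
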